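# Which Safeguards Does the Tits–Zhou Interior Point Algorithm Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior point algorithm of Tits and Zhou for linear and convex quadratic programming keeps its multiplier estimates above the floor $\|d\|^2$, where $d$ is the search direction. It adds two safeguards, a reset and a cap. We determine what each contributes. Drop the cap and use the floor $\min\{\|d\|^p,\|d\|^q\}$, with $p>0$ and $0\le q\le p$. With or without the reset, the iterates then converge to a solution on every solvable, strictly feasible problem satisfying a rank condition and linear independence of the active constraints if and only if $pq\le1$. The choice $p=2$, $q=1/2$ needs neither safeguard and, under the usual second order conditions, retains the quadratic rate. The original algorithm without its cap, in contrast, can converge to a nonstationary point of a triangle. When linear independence fails, the reset does matter: we give a linear program in three variables that is solved with the reset and, from an open set of starting points, not without it.

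**Keywords:** Linear programming, quadratic programming, interior point methods, global convergence, jamming.

## 1 Introduction

In 1993, Tits and Zhou [1] adapted an iteration of Herskovits [2,3] to linear programming (LP) and convex quadratic programming (CQP). Their method applies Newton's method to the equations in the KKT conditions, with no barrier parameter. Each iteration yields a direction $d$ and a multiplier vector $\lambda$, and the next iteration uses the weights $\max\{\lambda_i,\|d\|^2\}$. Two safeguards are added. The weights are *reset* to their initial values when a multiplier is too negative, and they are *capped* by a constant $\overline\mu$. The authors note that both devices serve their proofs, and suggest in passing that practice may need neither. The cap has a price, since their quadratic rate requires $\overline\mu$ to bound the unknown optimal multipliers.

The descendants of the method [4–7] keep counterparts of both devices. In the CQP algorithm of Laiu and Tits [7], for instance, the floor is truncated at a constant and the weights are capped. The floor also includes a power of the norm of the negative part of $\lambda$ which, like the reset, keeps all weights away from zero near a stationary point that is not optimal. For LP, the truncation of the floor is known to suffice for bounded weights [6]. Whether the iteration needs bounded weights at all, or any protection against vanishing weights, does not seem to have been examined.

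In this paper we settle both points for the iteration of [1], using the floor $\min\{\|d\|^p,\|d\|^q\}$.

(i) If $pq\le1$ and the active constraints are linearly independent, neither safeguard is needed (Theorem 3.4). Either the objective values tend to $-\infty$, or the iterates converge to a single solution along a path of finite length. In [1] the solution set is assumed bounded, and convergence is only to that set.

(ii) If $pq>1$, the iteration can jam on a triangle, even with the reset (Theorem 4.1). This includes the algorithm of [1] with $\overline\mu=\infty$. For the floor $\|d\|^2$, then, a growth like $\|d\|^{1/2}$ at infinity can be allowed, and no larger power.

(iii) If linear independence fails at one vertex, removing the reset can destroy convergence (Theorem 4.3).

Existing proofs of results like (i) bound the weights away from zero near a nonoptimal limit. We let them vanish, and show that a weighted sum of the slacks with negative multipliers increases nevertheless. We also show that the path has finite length for *arbitrary* positive weights, provided the objective values stay bounded below. For LP this goes back to Tseng and Luo [8]. For CQP we adapt a Lyapunov function from the theory of the polyhedral Skorokhod problem [9,10]; related results on products of projections are in [11,12]. Earlier examples of false convergence concern long-step primal affine scaling on a degenerate LP [13] and infeasible methods on a nonconvex problem [14]. The example in (ii) is linear and nondegenerate, and all iterates are feasible. The longer proofs are in the appendix.

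## 2 Problem Definition and Algorithm Statement

The problem is

$$(P)\qquad \text{minimize } f(x)=\tfrac12\langle x,Hx\rangle+\langle c,x\rangle\quad\text{s.t.}\quad s_i(x):=b_i-a_ix\ge0,\quad i=1,\dots,m,$$

where $H$ is symmetric positive semidefinite and the $a_i$ are the rows of $A$. Let $S^0$ be the set on which all slacks $s_i$ are positive. A feasible $x$ is *stationary* if some $\lambda$ satisfies $\nabla f(x)+A^T\lambda=0$ and $\lambda_is_i(x)=0$ for all $i$. It is a solution if $\lambda$ can be taken nonnegative. We write $\mathbf 1$ for the vector of ones. Two assumptions are in force throughout.

**Assumption A1.** $S^0\neq\emptyset$.

**Assumption A2.** If $Hd=0$ and $Ad=0$, then $d=0$.

Assumption A2 is weaker than its namesake in [1], which asks for a nonempty bounded solution set.

**Basic iteration.**

*Parameter.* $\beta\in(0,1)$.

*Data.* $x^0\in S^0$, $\mu^0>0$.

*Step 1. Direction.* With $s_i^k=s_i(x^k)$, solve

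$$Hd^k+A^T\lambda^k=-\nabla f(x^k),\tag{1}$$

$$\mu_i^k\,a_id^k=s_i^k\lambda_i^k,\qquad i=1,\dots,m.\tag{2}$$

Set $D_k=\|d^k\|$. If $D_k=0$, stop.

*Step 2. Primal update.* Let $\bar t^k=\min\{\mu_i^k/\lambda_i^k:\lambda_i^k>0\}$, with $\min\emptyset=\infty$. By (2), this is the largest feasible step. Set

$$t^k=\min\{\max\{\beta\bar t^k,\ \bar t^k-D_k\},\ 1\},\qquad x^{k+1}=x^k+t^kd^k.$$

*Step 3. Weight update.* Choose $\mu^{k+1}>0$, increase $k$, and return to Step 1. □

For Step 3, *Algorithm A* uses, with $0<\overline\mu<\infty$,

$$\mu_i^{k+1}=\min\{\max\{\lambda_i^k,D_k^2\},\overline\mu\}.\tag{3}$$

*Algorithm B$(p,q)$*, where $p>0$ and $0\le q\le p$, uses

$$\mu_i^{k+1}=\max\{\lambda_i^k,\ \min\{D_k^p,D_k^q\}\}.\tag{4}$$

Either may be run *with reset*, meaning that (3) or (4) is overruled by

$$\mu^{k+1}=\mu^0\qquad\text{if }\lambda_i^k\le-s_i^k\text{ for some }i.\tag{5}$$

The method of [1] is Algorithm A with reset. Removing its cap gives B$(2,2)$ with reset.

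Eliminating $\lambda^k$ from (1)–(2) leaves a system with matrix $H+A^T\operatorname{diag}(\mu_i^k/s_i^k)A$, which is positive definite by Assumption A2. So the iteration is well defined. If it stops, then $\nabla f(x^k)=0$ and $x^k$ is a solution. We consider infinite runs from now on.

By (2), $\lambda_i^k$ and $a_id^k$ have the same sign. Hence

$$\Delta_k:=-\langle\nabla f(x^k),d^k\rangle=\langle d^k,Hd^k\rangle+\langle\lambda^k,Ad^k\rangle\ge\langle d^k,Hd^k\rangle,$$

and, since $t^k\le1$,

$$f(x^k)-f(x^{k+1})\ge t^k\Delta_k/2.\tag{6}$$

The next lemma is a form of the classical bound on weighted least squares solutions (see [15,16]). A short proof is in the appendix.

**Lemma 2.1.** There is a constant $C$, depending only on $H$ and $A$, such that $\|\lambda^k\|\le C\|\nabla f(x^k)\|$ for all $x^k\in S^0$ and $\mu^k>0$. □

## 3 Convergence Analysis

### 3.1 Global Convergence

The iterates converge no matter how the weights are chosen.

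**Proposition 3.1.** Run the basic iteration with arbitrary weights $\mu^k>0$, and suppose that $\{f(x^k)\}$ is bounded below. Then $\sum_k\|x^{k+1}-x^k\|<\infty$. Moreover, for some $C$ and all large $k$,

$$D_k\le C(\Delta_k+\sqrt{\Delta_k}).\tag{7}$$

*Proof.* See the appendix. □

In the rest of this subsection the algorithm is A, or B$(p,q)$ with $pq\le1$, with or without reset. For Algorithm A, put $p=2$ and $q=0$. Suppose that $\{f(x^k)\}$ is bounded below, and let $\bar x=\lim x^k$. By Lemma 2.1, $\{\lambda^k\}$ is bounded. With $E_k=\max\{1,D_k\}$, rules (3)–(5) therefore give a constant $C$ such that

$$C^{-1}\min\{1,\max\{\lambda_i^k,D_k^p\}\}\le\mu_i^{k+1}\le CE_k^q\qquad\text{for all }i,k,\tag{8}$$

and such that $\mu^k$ is a multiple of $\mathbf 1$ whenever $\max_i\mu_i^k>C$.

Since $t^{k+1}\ge\min\{1,\beta\bar t^{k+1}\}$, (8) bounds $t^{k+1}$ below by a positive multiple of $\min\{1,D_k^p\}$. As $t^{k+1}D_{k+1}\to0$, it follows that

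$$D_{k+1}\min\{1,D_k^p\}\to0.\tag{9}$$

The condition $pq\le1$ is used only in the next lemma.

**Lemma 3.2.** The point $\bar x$ is stationary.

*Proof.* Suppose it is not. If $D_kE_{k-1}^q$ tended to zero along a subsequence, then by (8) so would $d^k$ and every $\mu_i^ka_id^k$. Taking limits in (1)–(2) would then show that $\bar x$ is stationary. Hence there is $\eta\in(0,1)$ with

$$D_k\ge\eta E_{k-1}^{-q}\qquad\text{for all large }k.\tag{10}$$

Consequently
$$\min\{1,D_k^p\}\ge\eta^pE_{k-1}^{-pq}\ge\eta^p/E_{k-1},$$
and (9) gives $D_{k+1}/E_{k-1}\to0$. In particular $E_{k+1}\le E_{k-1}$ for large $k$. So $\{E_k\}$ is bounded, and therefore $D_k\to0$. This contradicts (10). □

**Lemma 3.3.** Suppose that the rows $a_i$ active at $\bar x$ are linearly independent, and let $\bar\lambda$ be the unique multiplier vector of $\bar x$. Then $\lambda^k\to\bar\lambda$ along every subsequence on which $D_k\to0$.

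*Proof.* See the appendix. □

**Assumption A3.** At every feasible point, the active rows $a_i$ are linearly independent.

**Theorem 3.4.** Run Algorithm A, or Algorithm B$(p,q)$ with $pq\le1$, with or without reset. Then either $f(x^k)\to-\infty$, or $\{x^k\}$ converges to a point $\bar x$. If the rows active at $\bar x$ are linearly independent, in particular under Assumption A3, then $\bar x$ solves $(P)$.

*Proof.* By the preceding results, it remains to show that $\bar\lambda\ge0$. Let $J_+=\{i:\bar\lambda_i>0\}$ and $J_-=\{i:\bar\lambda_i<0\}$, and suppose that $J_-\ne\emptyset$. The affine function

$$\Psi(x)=\sum_{i\in J_-}|\bar\lambda_i|\,s_i(x)$$

is positive at every iterate and vanishes at $\bar x$. We obtain a contradiction by showing that $\langle\nabla\Psi,d^k\rangle>0$ for all large $k$.

By Lemma 3.3 there is $\eta>0$ such that, for all large $k$,

$$D_k\le\eta\quad\Longrightarrow\quad|\lambda_i^k-\bar\lambda_i|\le|\bar\lambda_i|/2\quad\text{for all }i\in J_+\cup J_-.\tag{11}$$

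If $D_k\le\eta$, then $a_id^k<0$ for every $i\in J_-$, and the claim holds.

For the other case, note first that (8) and (11) keep $\mu_i^k$ bounded away from zero for $i\in J_+$. Indeed, at the previous iteration either $D_{k-1}>\eta$ or $\lambda_i^{k-1}\ge\bar\lambda_i/2$. Since $s_i^k\to0$ for these $i$, (2) gives $a_id^k\to0$ for $i\in J_+$. Using $A^T\bar\lambda=-\nabla f(\bar x)$, we get

$$\langle\nabla\Psi,d^k\rangle=-\langle\nabla f(\bar x),d^k\rangle-\sum_{i\in J_+}\bar\lambda_ia_id^k=\Delta_k+o(D_k)+o(1).$$

By (7), $\Delta_k/D_k$ is bounded away from zero on the iterations with $D_k>\eta$. On those iterations the right side is therefore positive for large $k$. □

### 3.2 Local Rate of Convergence

**Assumption A4.** $(P)$ has a solution $x^*$, with multiplier vector $\lambda^*$, such that $\lambda_i^*>0$ for all active $i$ and $H$ is positive definite on the nullspace of the active rows.

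The solution is then unique. We use two facts from [1, Proposition 3.8 and Theorem 3.11], valid under Assumptions A1–A4. First, system (1)–(2) is nonsingular at $(x,\mu)=(x^*,\lambda^*)$. Second, if $\overline\mu>\max_i\lambda_i^*$, the pairs $(x^k,\mu^k)$ generated by Algorithm A with reset converge Q-quadratically to $(x^*,\lambda^*)$.

**Theorem 3.5.** Under Assumptions A1–A4, let $0\le q\le1/2$ and run B$(2,q)$, with or without reset. Then $(x^k,\mu^k)\to(x^*,\lambda^*)$ Q-quadratically.

*Proof.* By Theorem 3.4, $x^k\to x^*$. Suppose that $D_k$ is bounded away from zero along a subsequence. Along it, $D_{k-1}\to0$ by (9), so $\lambda^{k-1}\to\lambda^*$ by Lemma 3.3. Since $\lambda_i^*+s_i(x^*)>0$ for all $i$, the test in (5) eventually fails at $k-1$, and $\mu^k\to\lambda^*$. The limiting system (1)–(2) has the unique solution $(0,\lambda^*)$. So $d^k\to0$ along the subsequence, a contradiction.

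Thus $D_k\to0$, $\lambda^k\to\lambda^*$, and the test in (5) fails for all large $k$. A tail of the run is therefore a run of Algorithm A with reset, with $\overline\mu=1+\max_i\lambda_i^*$. □

## 4 Failure of Convergence

### 4.1 Floors That Grow Too Fast

A long direction produces large weights, and so a very short next direction. That short direction produces a very low floor, and so another long direction. When $pq>1$ this oscillation can amplify itself. Consider

$$(T)\qquad\text{minimize }\kappa(4x_1+x_2)\quad\text{s.t.}\quad x_1\ge0,\quad x_2\ge0,\quad1-x_1-x_2\ge0.$$

For $\kappa>0$ this problem satisfies Assumptions A1–A4. Its solution is the origin, and its only stationary points are the three vertices.

**Theorem 4.1.** Let $pq>1$, $\beta\in(0,1)$ and $\mu^0=\mathbf 1$. For all sufficiently small $\kappa>0$, Algorithm B$(p,q)$ behaves as follows on $(T)$.

(i) Without reset, from every $x^0\in[0.3,0.35]^2$, and in particular from the centroid, it converges to a point $(\xi,0)$ with $1/4\le\xi\le0.35$.

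(ii) With reset, for every $x_2^0\in[0.3,0.35]$ there is an $x_1^0\in(1/4,0.3)$ from which it converges to $(1/4,0)$.

*Proof.* Note that $p>1$. With $w_i=s_i/\mu_i$, the solution of (1)–(2) is

$$\lambda=\kappa(4-\alpha,\ 1-\alpha,\ -\alpha),\qquad\alpha=\frac{4w_1+w_2}{w_1+w_2+w_3},\qquad d_i=-w_i\lambda_i\quad(i=1,2).$$

We first study an auxiliary run, started in $[1/4,0.35]\times[0.3,0.35]$, in which Step 3 is

$$\mu^{k+1}=(\lambda_1^k,D_k^p,D_k^p)\quad(k\text{ even}),\qquad\mu^{k+1}=D_k^q\mathbf 1\quad(k\text{ odd}).\tag{12}$$

Write $\mu^{2j}=M_j\mathbf 1$, and set
$$\nu=(1-\beta)/2,\qquad R=\max\{\nu^{-1},\nu^{-q/(pq-1)}\},\qquad\epsilon=\kappa+\kappa^{p-1}.$$
Constants below do not depend on $\kappa$, $j$ or $x^0$. We show by induction that

$$M_j\ge R^j,\qquad0.3\,\nu^j\le x_2^{2j}\le0.35,\tag{13}$$

and that each of the iterations $2j$ and $2j+1$ decreases $x_1$, by $O(\epsilon R^{-j})$. For small $\kappa$, this last bound keeps $x_1$ in $[0.2,0.35]$.

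At iteration $2j$ we have $\alpha=4x_1+x_2\in[0.8,1.75]$. So $\lambda_1\in[2\kappa,4\kappa]$, $D=O(\kappa/M_j)$ and $t=1$. Both coordinates are multiplied by $1+O(\kappa/M_j)$, and $x_1$ decreases. The new floor is $\theta=D^p=O(\kappa^pM_j^{-p})$.

At iteration $2j+1$ we have $w_1/w_3=O(\kappa^{p-1})$, so
$$\alpha=\frac{x_2}{1-x_1}+O(\kappa^{p-1})\in(0,2/3).$$
Thus $\lambda_2\ge\kappa/3$ and $0<\lambda_1/\mu_1\le2$. The second constraint blocks, with $\bar t=\theta/\lambda_2=O(\kappa^{p-1}M_j^{-p})$. Since $D\ge|d_2|=x_2/\bar t$,

$$M_{j+1}=D^q\ge(C\kappa^{p-1})^{-q}(\nu^qR^{pq})^j\ge R^{j+1}$$

for small $\kappa$. In particular $D>1>\bar t$, so $t=\beta\bar t$. Hence $x_2$ is multiplied by $1-\beta$, and $x_1$ decreases by $O(\bar t)$. Over the two iterations, $x_2$ is multiplied by a factor in $[\nu,1-\beta/2]$. This completes the induction.

The auxiliary run therefore converges, uniformly in $x^0$, to a point $(\xi(x^0),0)$. The function $\xi$ is continuous, and

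$$0<x_1^{2j}-\xi=O(\epsilon R^{-j}).\tag{14}$$

If $\xi\ge1/4$, then $\alpha>1$ at every even iteration, so $\lambda_2,\lambda_3<0$ there. At even iterations also $D<1$ and $D^p<\lambda_1$. At odd iterations $D>1$ and $D^q>\max_i\lambda_i$. So (12) agrees with (4), and the auxiliary run is a run of B$(p,q)$ without reset. By (14), $\xi>1/4$ whenever $x_1^0\ge0.3$. This proves (i).

For (ii), note that $\xi<1/4$ when $x_1^0=1/4$. By continuity, some $x_1^0\in(1/4,0.3)$ gives $\xi=1/4$. On that run, (13) and (14) give $x_1-1/4\le x_2$ at even iterations, so that
$$\lambda_2=-\kappa\bigl(x_2+4(x_1-1/4)\bigr)\ge-5\kappa x_2>-s_2.$$
At odd iterations $\lambda_2>0$. At all iterations $\lambda_1>0$ and $\lambda_3\ge-2\kappa>-s_3$. The reset is never triggered, and (ii) follows. □

**Corollary 4.2.** Fix $\beta\in(0,1)$, and run B$(p,q)$ either with or without reset. It converges to a solution from all initial data, on every solvable problem satisfying Assumptions A1–A3, if and only if $pq\le1$. In particular, the pure power floor $\|d\|^p$ has this property exactly when $p\le1$. □

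### 4.2 A Degenerate Problem

Under Assumption A3 the reset has no effect on the threshold. Without that assumption, it can decide whether the problem is solved.

**Theorem 4.3.** For every $\beta\in(0,1)$ there are a number $K>0$ and a linear program in three variables and nine constraints with the following properties. The program satisfies Assumptions A1 and A2, has a unique solution, and violates linear independence only at one nonoptimal vertex. With $\mu^0=K\mathbf 1$ and $\overline\mu\ge K$:

(i) Algorithm A with reset converges to the solution from every $x^0\in S^0$.

(ii) Algorithm A without reset converges to the nonoptimal vertex from a nonempty open set of points $x^0$. The same holds for B$(2,q)$ without reset, for each $q\in(0,2]$.

*Proof.* See the appendix. □

## 5 Discussion

On problems with linearly independent active constraints, the weight update of [1] can be replaced by the single formula
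$$\mu_i^{k+1}=\max\{\lambda_i^k,\ \min\{\|d^k\|^2,\|d^k\|^{1/2}\}\}.$$
Global convergence and, under Assumption A4, the quadratic rate are retained, and no bound on the optimal multipliers has to be guessed. The exponent $1/2$ cannot be increased.

Dropping the reset can also save iterations. Minimize $-x$ on $[0,1]$ from a small $x^0=\delta$, with $\mu^0=\mathbf 1$. The reset is triggered as long as $x\le1/2$, and $d=x(1-x)$, so at least $\log_2(1/(2\delta))$ iterations are needed to reach $1/2$. Without the reset, $d^1$ is of order $1/\delta$ and the second iterate already exceeds $\beta$.

All results here concern exact arithmetic and the basic iteration, without constraint reduction or corrector steps. In Theorem 4.1(ii) we exhibit only a one-parameter family of bad starting points. We do not know whether the uncapped algorithm with reset can fail from an open set.

## 6 Appendix: Proof of Some Results

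Let $G=H^{1/2}$, and let $\tilde A$ be the matrix formed by stacking $G$ on $A$. By Assumption A2 it has full column rank. A vector $z'$ *conforms* to $z$ if each $z_i'$ is either zero or of the same strict sign as $z_i$.

**Proof of Lemma 2.1.** The vector $z=(Gd^k,\lambda^k)$ has the signs of $\tilde Ad^k$ and solves $\tilde A^Tz=-\nabla f(x^k)$. The solutions of this system that conform to $z$ form a polyhedron. A recession direction $z'$ of it conforms to $\tilde Ad^k$ and satisfies $\langle z',\tilde Ad^k\rangle=0$, so $z'=0$. Hence $z$ is a convex combination of vertices. Each vertex is supported on linearly independent rows of $\tilde A$, and there are finitely many such sets of rows. So each vertex has norm at most $C\|\nabla f(x^k)\|$. □

**Proof of Proposition 3.1.** We need the following construction, adapted from [9,10].

**Lemma A.1.** Let $\mathcal U=-\mathcal U$ be a finite subset of $\mathbb R^n$.

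(i) There is a convex function $\Theta$ on $\mathbb R^n$, with $\Theta(z)\ge\|z\|^2$, such that $\Theta(z+\tau u)\le\Theta(z)$ for small $\tau>0$ whenever $u\in\mathcal U$ and $\langle u,z\rangle<1$.

(ii) There is a compact convex set $Z$, containing the unit ball, with the following property. If $z$ maximizes $\langle y,\cdot\rangle$ over $Z$, and $u\in\mathcal U$ satisfies $\langle u,y\rangle<0$, then $\langle u,z\rangle\le-1$.

*Proof.* Let $U$ range over the subspaces spanned by subsets of $\mathcal U$, including $\{0\}$, and let $\Pi_U$ be the orthogonal projector onto $U$. Choose $C$ such that
$$\|\Pi_{U+\mathbb Ru}z\|^2\le C(\|\Pi_Uz\|^2+\langle u,z\rangle^2)$$
for all $U$, $u\in\mathcal U$ and $z$. Put $m_0=0$, $m_{j+1}=m_j+C(m_j+1)+1$, and

$$\Theta(z)=\max_U\{\|z\|^2-\|\Pi_Uz\|^2+m_{\dim U}\}.$$

This function is convex and at least $\|z\|^2$. If $U$ attains the maximum, comparison with $\{0\}$ gives $\|\Pi_Uz\|^2\le m_{\dim U}$. If in addition $|\langle u,z\rangle|<1$, then $u\in U$, since otherwise $U+\mathbb Ru$ would give a larger value.

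On a line parallel to $u\neq0$, $\Theta$ is therefore constant where $|\langle u,z\rangle|<1$. By convexity it is nonincreasing in the direction $u$ where $\langle u,z\rangle<1$. This proves (i).

For (ii), let $Z$ be a sublevel set of $\Theta$ that contains the unit ball. If $\langle u,z\rangle>-1$, then (i) applied to $-u$ gives $z-\tau u\in Z$ for small $\tau>0$. That point has a larger inner product with $y$, a contradiction. □

We now prove the proposition. For each sign pattern, the vectors $e$ with $\tilde Ae$ conforming to that pattern form a pointed polyhedral cone. Let $\mathcal E=-\mathcal E$ be the finite set of unit generators of the extreme rays of all these cones. At iteration $k$ we can write

$$x^{k+1}-x^k=\sum_e\alpha_ee,\qquad\alpha_e>0,$$

where each $e\in\mathcal E$ that occurs has $\tilde Ae$ conforming to $\tilde Ad^k$. By (1), each such $e$ satisfies

$$-\langle\nabla f(x^k+\tau d^k),e\rangle=(1-\tau)\langle Gd^k,Ge\rangle+\langle\lambda^k,Ae\rangle>0,\qquad0\le\tau<1.\tag{15}$$

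Apply Lemma A.1 to $\mathcal U=G\mathcal E$, and put $y^k=Gx^k$.

We first show that $\{y^k\}$ is bounded. Let $r=1+\|c\|$. By (15), $\langle Ge,y^{k+1}\rangle\le-\langle c,e\rangle<r$ for each $e$ that occurs. By Lemma A.1(i), every subgradient of $\Theta$ at $y^{k+1}/r$ has a nonpositive inner product with each such $Ge$. Hence $\Theta(y^{k+1}/r)\le\Theta(y^k/r)$, and boundedness follows.

Let $\hat y$ be a limit point of $\{y^k\}$, and let $\hat g=G\hat y+c$. Let $\mathcal E'$ be the set of $e\in\mathcal E$ with $\langle\hat g,e\rangle\ne0$. Choose $\rho>0$ such that $|\langle\nabla f(x),e\rangle|\ge\rho$ for all $e\in\mathcal E'$ whenever $\|Gx-\hat y\|\le\rho$. At iteration $k$, let $\alpha'$ be the sum of the $\alpha_e$ with $e\in\mathcal E'$, and let $\alpha''$ be the sum of the others. If $\|y^k-\hat y\|\le\rho$, then (6) and (15) give

$$f(x^k)-f(x^{k+1})\ge t^k\Delta_k/2\ge\rho\alpha'/2.\tag{16}$$

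Let $V(y)=\max_{z\in Z}\langle y,z\rangle$, so that $V(y)\ge\|y\|$. For $0<\tau<1$ put $y_\tau=y^k+\tau(y^{k+1}-y^k)$, and let $z$ attain $V(y_\tau-\hat y)$. For each occurring $e\notin\mathcal E'$, (15) says that $\langle Ge,y_\tau-\hat y\rangle<0$. So $Ge\neq0$ and $\langle Ge,z\rangle\le-1$. Thus, with $C$ independent of $k$,
$$V(y_\tau-\hat y)-V(y^k-\hat y)\le\langle z,y_\tau-y^k\rangle\le\tau(C\alpha'-\alpha'').$$

Let $\tau\to1$ and combine this with (16). The quantity

$$\Phi_k=V(y^k-\hat y)+\frac{2(C+1)}{\rho}\Bigl(f(x^k)-\lim_lf(x^l)\Bigr)$$

then satisfies
$$\Phi_{k+1}\le\Phi_k-\alpha'-\alpha''\le\Phi_k-\|x^{k+1}-x^k\|\qquad\text{whenever }\Phi_k\le\rho.$$
Since $\hat y$ is a limit point, $\Phi_k\le\rho$ for some $k$, and hence for all later $k$. As $\Phi_k\ge0$, the path has finite length.

Finally, for large $k$, (16) gives $\alpha'\le t^k\Delta_k/\rho$. For each occurring $e\notin\mathcal E'$ we have $Ge\ne0$, and conformity gives
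$$\alpha_e\|Ge\|\le t^k\|Gd^k\|\le t^k\sqrt{\Delta_k}.$$
Since $t^kD_k\le\alpha'+\alpha''$, (7) follows. □

**Proof of Lemma 3.3.** Pass to a further subsequence on which $\lambda^k\to\lambda$, and on which either $\mu^k$ is bounded or each $\mu^k$ is a multiple of $\mathbf 1$. By (1), $A^T(\lambda-\bar\lambda)=0$. By linear independence, it suffices to show that $s_i(\bar x)\lambda_i=0$ for all $i$.

In the first case this follows from (2). In the second case, (2) shows that the vector with entries $s_i(\bar x)\lambda_i$ lies in the range of $A$. It is therefore orthogonal to $\lambda-\bar\lambda$. Since $s_i(\bar x)\bar\lambda_i=0$, this gives $\sum_is_i(\bar x)\lambda_i^2=0$. □

**Proof of Theorem 4.3.** Put $y^*=\beta/(2-\beta)$ and $\gamma=8/y^*$. We choose $\epsilon>0$ small, and then $K$ large. Constants in $O(\cdot)$ depend only on $\beta$, and those in $O_\epsilon(\cdot)$ may also depend on $\epsilon$.

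The variables are $x=(u,v,w)$, the objective is $2u-2v$, and the slacks are

$$\begin{aligned}
s_1&=u-\epsilon w,& s_2&=u+\epsilon w,\\
s_3&=\epsilon(v-w)/\gamma,& s_4&=\epsilon(v+w)/\gamma,\\
s_5&=\epsilon^{-1}+s_1+(1+\tfrac\epsilon2)s_3+(1-\tfrac\epsilon2)s_4,\quad& s_6&=\epsilon^{-1}+s_2+(1+\tfrac\epsilon2)s_4+(1-\tfrac\epsilon2)s_3,\\
s_7&=1+\tfrac16s_1+(1+\tfrac\epsilon6)s_3+(1-\tfrac\epsilon6)s_4,& s_8&=1+\tfrac16s_2+(1+\tfrac\epsilon6)s_4+(1-\tfrac\epsilon6)s_3,
\end{aligned}$$

together with $s_9=K-v$. The problem is symmetric under $w\mapsto-w$, and its unique solution is $(0,K,0)$. Constraints 5–8 are never active, and the active rows are dependent only at the origin.

Consider an iterate near the origin with $\mu=M\mathbf 1$. By Lemma 2.1, $\lambda=O_\epsilon(1)$. Then (2) gives $Md=O_\epsilon(\|x\|)$, and hence $\lambda_i=O_\epsilon(\|x\|/s_i)$ for $i\ge5$. Also by (2), the products $s_i\lambda_i$ satisfy every linear relation that the gradients $\nabla s_i$ satisfy. In particular $s_1\lambda_1+\gamma s_4\lambda_4=s_2\lambda_2+\gamma s_3\lambda_3$. Together with (1) this gives, up to errors $O_\epsilon(\|x\|)$,

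$$\lambda_1=1+\tau,\quad\lambda_2=1-\tau,\quad\lambda_3=-\gamma(\epsilon^{-1}+\tau),\quad\lambda_4=-\gamma(\epsilon^{-1}-\tau),\qquad\tau=\frac{(\gamma+\epsilon)w}{u+\gamma\epsilon v}.\tag{17}$$

*Part (i).* By Theorem 3.4 we need only exclude convergence to the origin. Suppose it occurs. By (9), $D_k\to0$ along a subsequence. Along it $\lambda_i^k\to0$ for $i\ge5$, since the weights are bounded. So $\lambda_3^k+\lambda_4^k\to-2\gamma/\epsilon$ by (1), and resets occur infinitely often.

On the feasible set, $\epsilon|\tau|\le(\gamma+\epsilon)/(\gamma+1)<1$. After a sufficiently late reset, (17) therefore shows that $\lambda_3$ is below a fixed negative number. So $s_3$ increases and the reset is triggered again. This repeats forever, which contradicts $s_3^k\to0$.

*Part (ii).* Write $\omega=u/v$ and $y=|w|/v$. Let $\mathcal R\subset S^0$ be the region

$$0<v\le v_0,\qquad3\le\omega\le5,\qquad|y-y^*|\le y^*(1-y^*)/32,$$

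where $v_0\le1/K$ is small, depending on $\overline\mu$ or $q$. On $\mathcal R$ we have $|\gamma y-8|\le1/4$, and $y$ is bounded away from $1$. Suppose that $x\in\mathcal R$ and $\mu=M\mathbf 1$ with $M\ge K$. We show that the same holds two iterations later, with $v$ reduced by a fixed factor. This proves (ii). By symmetry we may assume $w>0$.

The first iteration has $d=O_\epsilon(v/K)$. In (17), $\tau=\gamma y/\omega+O(\epsilon)\in(1.5,3)$. So $\lambda_1>2$, while $\lambda_2,\lambda_3,\lambda_4$ are negative. The linear relations among the $s_i\lambda_i$ then give $\lambda_6,\lambda_8<0$ and

$$s_5\lambda_5=(\omega+\gamma y-2+O(\epsilon))v,\qquad s_7\lambda_7=\tfrac16(\omega+\gamma y-12+O(\epsilon))v.$$

The new floor is $O_\epsilon(v^2/K^2)$. At the second iteration, the ratios $W_i=\mu_i/s_i$ therefore have these sizes:

- $W_1$ is of order $1/v$, and $W_5$ is of order $\epsilon^2v$.
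- $W_7\le v$ always. Moreover $W_7\ge v/30$ if $\omega\ge4.5$, and $W_7=O_\epsilon(v/K^2)$ if $\omega\le3.5$.
- Every other $W_i$ is $O_\epsilon(v/K^2)$.

The second direction solves $Qd=-c$, where $Q=\sum_iW_ia_i^Ta_i$. By the Cauchy–Binet formula for the adjugate of $Q$, it is a positive multiple of

$$-\sum_{i<j}W_iW_j\,\langle c,a_i\times a_j\rangle\,a_i\times a_j.$$

All terms other than those for $(1,5)$ and $(1,7)$ are $O_\epsilon(K^{-2})$. Put $e_\sigma=-(\epsilon,\epsilon/\sigma,1)$. Then
$$a_1\times a_5=-\frac{2\epsilon}{\gamma}e_2,\qquad a_1\times a_7=-\frac{2\epsilon}{\gamma}e_6,\qquad\langle c,e_\sigma\rangle=-2\epsilon\Bigl(1-\frac1\sigma\Bigr).$$
Hence $d$ is a positive multiple of $e_\sigma+O_\epsilon(K^{-2})$ for some $\sigma\in[2,6]$, and we may take

$$\sigma=2\ \text{ if }\omega\le3.5,\qquad\sigma=6-O(\epsilon^2)\ \text{ if }\omega\ge4.5.\tag{18}$$

Since $a_1e_2=0$, we have $Qe_2=O_\epsilon(v)$, while $\langle Qe_2,d\rangle=\epsilon$. So $1/\|d\|=O_\epsilon(v)$. For small $v_0$ it follows that the next weight vector is again $M'\mathbf 1$ with $M'\ge K$.

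The blocking constraint along $d$ is the fourth, and $\bar t<1<\|d\|$, so $t=\beta\bar t$. The two iterations therefore lead to

$$x^+=x+\frac{\beta(v+w)}{1+\epsilon/\sigma}\,e_\sigma+O_\epsilon(v/K).$$

Let $\zeta=\epsilon\beta(1+y)/(\sigma+\epsilon)$, which lies in $[\epsilon\beta/7,\epsilon]$. Up to errors $O_\epsilon(1/K)$,

$$\frac{v^+}{v}=1-\zeta,\qquad y^+-y^*=-(1-\beta)(y-y^*)+O(\epsilon),\qquad\omega^+-\omega=\frac{\zeta(\omega-\sigma)}{1-\zeta}.$$

Thus $v$ contracts by a fixed factor, and the condition on $y$ is preserved. The ratio $\omega$ changes by $O(\epsilon)$. By (18) it increases when $\omega\le3.5$ and decreases when $\omega\ge4.5$, so it stays in $[3,5]$. Hence $x^+\in\mathcal R$. □
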